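# When Symbiotic Control Turns Parasitic: Control Bursts That Grow with the Fixed Gain Under Weak Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbiotic control couples a fixed-gain law with an adaptive network, and it is tuned by raising the fixed gain $\alpha$. This paper asks whether learning can make the pair worse than the fixed-gain law alone. We consider single-input plants with smooth uncertainty that start near a periodic, persistently exciting nominal trajectory, with weight leakage that is zero or proportional to $1/\alpha$. For large $\alpha$, the closed loop is bounded and its long-run root-mean-square error is $O(1/\alpha)$, whatever the approximation error. However, the weights can drift to size $\alpha$ and cancel the damping supplied by the fixed gain. Under explicit nondegeneracy and matrix conditions, we obtain two thresholds. Below the first, the control is bounded uniformly in $\alpha$, and we compute how the two signals share the uncertainty. Above the second, for almost every admissible initial condition, the control has recurrent peaks of at least $c\alpha^{q}$ and the error has recurrent peaks of at least $c\alpha^{q-1}$, where $q>0$. The fixed-gain law alone has bounded control and error $O(1/\alpha)$.

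## I. Introduction

Symbiotic control [1] rejects a matched uncertainty with two interacting signals. A fixed-gain signal makes the response predictable, and an adaptive signal removes the need for uncertainty bounds. When the network is too small to represent the uncertainty, the recommended remedy is to increase the fixed gain $\alpha$ [1, Theorem 1 and Remark 6]. The argument is that the fixed-gain signal then cancels whatever the adaptive signal leaves behind. The same remark notes that smaller leakage tends to improve the guaranteed bound.

This argument treats the adaptive signal as an external input to the fixed-gain loop. Yet that signal is itself a state feedback, and its weights are adjusted at a rate proportional to $\alpha$. It is therefore natural to ask whether the network can learn to undo the fixed gain.

### A. Contribution and Relevant Literature

We show that it can. Throughout, the plant has one input, the nominal trajectory is periodic and persistently exciting, the initial error is $O(1/\alpha)$, and the weight leakage is zero or proportional to $1/\alpha$.

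- Theorem 1 gives boundedness and a long-run root-mean-square error of $O(1/\alpha)$, with no restriction on the approximation error.
- Theorem 2 identifies the limiting fixed-gain signal below an explicit threshold.
- Theorem 3 is the main result. Above a second explicit threshold, almost every trajectory has control peaks that grow at least like a power of $\alpha$. Theorems 2 and 3 also require a nondegeneracy condition and a matrix inequality.
- Theorem 4 verifies the hypotheses of Theorem 3 on nondegenerate analytic trajectories. It covers almost every Gaussian network with a positive even number of neurons, one of the two signs of the uncertainty, and a sufficiently stiff nominal gain.

The closest results are [1] and [2]. The former proves boundedness with positive leakage. The latter studies the loss of linear stability margins at large $\alpha$ for exogenous disturbances, where the regressor is constant and the present effect is absent.

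Slow parameter drift followed by a burst is a classical scenario in adaptive control. It has been attributed to insufficient excitation [3], [4], to unmodeled dynamics [5], and to disturbances [6]. For the standard adaptive law, excitation that is large relative to the disturbance ensures boundedness without leakage [7]. Periodic solutions under slow adaptation are studied in [8]. Here, bursts occur under persistent excitation, with no disturbance or unmodeled dynamics, and their guaranteed size increases with the gain meant to suppress them. Our tools are standard: parallel frames [9], singular perturbations and averaging [10], Liouville's volume formula, and a sublevel set estimate [11].

### B. Content and Notation

Section II formulates the problem. Section III proves boundedness and treats the regime without bursts. Section IV establishes the bursts, Section V gives an example, and Section VI concludes.

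We write $|\cdot|$ for the Euclidean norm, $\varepsilon\triangleq1/\alpha$, and $\langle\varphi\rangle\triangleq\lim_{t\to\infty}t^{-1}\int_0^t\varphi$. Positive constants $c$ and $C$, and the constants in $O(\cdot)$, may change from line to line. They do not depend on $\alpha$, on time, or on the admissible initial condition.

## II. Problem Formulation and Preliminaries

Consider the plant
$$\dot x=Ax+B\lambda\big(u+\delta(x)\big),\qquad u=u_{\rm n}+u_{\rm f}+u_{\rm a},$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, $B\ne0$, and $\lambda>0$. The nominal signal is $u_{\rm n}=-K_1x+K_2r$, with $A_{\rm n}\triangleq A-BK_1$ Hurwitz and $K_2\neq0$. The adaptive signal is $u_{\rm a}=-W^{\rm T}\sigma$, where $W$ is the weight estimate and
$$\sigma=[\sigma_\delta^{\rm T}(x),\,u_{\rm n}]^{\rm T}\in\mathbb R^N .$$
The first entry of $\sigma_\delta$ is the unity bias, so a network with $s_{\rm f}$ neurons has $N=s_{\rm f}+2$. The functions $\delta$ and $\sigma_\delta$ are $C^\infty$ on $\mathbb R^n$, with no growth restriction.

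The reference $r$ is scalar, $C^\infty$, and $T$-periodic. Let $x_{\rm n}$ be the periodic solution of $\dot x_{\rm n}=A_{\rm n}x_{\rm n}+BK_2r$, and define
$$e\triangleq x-x_{\rm n},\quad v\triangleq u_{\rm f},\quad \pi\triangleq\delta+(1-\lambda^{-1})u_{\rm n},\quad z\triangleq-\lambda(u_{\rm f}+u_{\rm a}+\pi).$$
Thus $z$ measures the uncertainty left uncancelled. By [1, Lemma 2 and Section IV], the symbiotic closed loop is
$$
\begin{aligned}
\dot e&=A_{\rm n}e-Bz,\\
\dot v&=\alpha z+u_{\rm g}, & u_{\rm g}&=-\beta_1\beta_2^{-1}\kappa'\hat\Lambda B^{\rm T}Pe,\\
\dot W&=\mu\sigma-\beta_3W, & \mu&=\beta_1\kappa'B^{\rm T}Pe-\alpha\beta_2v,\\
\dot{\hat\Lambda}&=\gamma_1\kappa'B^{\rm T}Pe\,v-\gamma_2\hat\Lambda .
\end{aligned}\tag{1}
$$
Here $P>0$, $A_{\rm n}^{\rm T}P+PA_{\rm n}<0$, and $\beta_1,\beta_2,\gamma_1,\gamma_2>0$ are fixed. The composite function $\kappa$ is $C^2$ with $\kappa(0)=0$. Its derivative, evaluated at $e^{\rm T}Pe$, is nonnegative and bounded. We take
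$$\beta_3=\ell/(\alpha\beta_2),\qquad \ell\ge0\text{ fixed}.$$

For an arbitrary fixed $R_0>0$, the admissible initial conditions are
$$\Omega_\alpha\triangleq\{(e,v,W,\hat\Lambda):\ \alpha|e|+|v|+|W|+|\hat\Lambda|\le R_0\}.$$
This allows the initialization $e(0)=0$, $v(0)=0$ of [1], as well as small errors in it.

We regard $\sigma$ and $\pi$ as functions of $(t,e)$. The values of $\sigma$, $\pi$, $u_{\rm n}$, and $\sigma_e\triangleq\partial\sigma/\partial e$ at $e=0$ are denoted by $\bar\sigma$, $\bar\pi$, $\bar u$, and $\Sigma$.

**Assumption 1.** The entries of $\bar\sigma$ are linearly independent on $[0,T]$.

This is persistent excitation, at any level. With $E\triangleq\alpha e$, $\xi\triangleq E+Bv$, and $\Delta\triangleq\sigma-\bar\sigma$, we have the identities
$$\dot\xi=A_{\rm n}(\xi-Bv)+Bu_{\rm g},\tag{2}$$
$$\bar\sigma^{\rm T}W=v+\pi+z/\lambda-\Delta^{\rm T}W.\tag{3}$$

### A. Preliminaries on Fixed-Gain Control

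The following result is the benchmark.

**Proposition 1.** Let $u_{\rm a}\equiv u_{\rm g}\equiv0$ and $\alpha|e(0)|+|v(0)|\le R_0$. For large $\alpha$, one has $|u|+\alpha|e|\le C$ for all $t\ge0$.

*Proof.* While $|e|\le1$, the uncertainty $\pi$ is bounded, and $\dot v=-\alpha\lambda(v+\pi)$ gives $|v|\le C$. By (2), $|\xi|\le C$. Hence $|e|\le C/\alpha<1$, and these bounds persist. ∎

### B. Preliminaries on Weight Drift

Weight components orthogonal to $\bar\sigma(t)$ do not affect the control on the nominal trajectory. To follow them, let the columns of $Q(0)$ be an orthonormal basis of $\bar\sigma(0)^\perp$, and solve
$$\dot Q=\bar\sigma G^{\rm T},\qquad G\triangleq-Q^{\rm T}\dot{\bar\sigma}/|\bar\sigma|^2.\tag{4}$$
Differentiation shows that $Q^{\rm T}\bar\sigma=0$ and $Q^{\rm T}Q=I$ for all $t$. Periodicity and continuity then give
$$Q(t+T)=Q(t)H,\qquad H\in SO(N-1).$$
The dimension of $\ker(I-H)$ has the parity of $N-1$. In particular, $H$ has an axis when $N$ is even.

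**Assumption 2.** The space $\ker(I-H)$ is spanned by one unit vector $h$.

Define $a\triangleq Qh$ and $g\triangleq G^{\rm T}h$, which are $T$-periodic, and set
$$\vartheta\triangleq\langle g\bar\pi\rangle,\qquad L_0\triangleq\langle g^2\rangle+\ell,\qquad k^\star\triangleq\vartheta/L_0.\tag{5}$$
We choose the sign of $h$ so that $\vartheta\ge0$. Since $\langle g\bar\sigma\rangle=\langle\dot a\rangle=0$, only the part of the uncertainty that the network cannot represent contributes to $\vartheta$.

Let $\Psi$ be the solution of $\dot\Psi=A_{\rm n}\Psi+B\dot G^{\rm T}$ that is bounded on $\mathbb R$, and put $J\triangleq\beta_2Q^{\rm T}\Sigma\Psi$. Then
$$G(t+T)=H^{\rm T}G(t),\qquad \Psi(t+T)=\Psi(t)H,\qquad J(t+T)=H^{\rm T}J(t)H.$$
Diagonalizing $H$ shows that the entries of $Q$, $G$, $\Psi$, and $J$ are finite sums of functions satisfying $\varphi(t+T)={\rm e}^{{\rm i}\theta}\varphi(t)$. This class is closed under products. Each member has a mean, and $\int_0^t(\varphi-\langle\varphi\rangle)$ is bounded, by summing a geometric series.

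For $y\in\mathbb R^{N-1}$, define
$$f(t,y)\triangleq G\bar\pi-(GG^{\rm T}+\ell I)y-(y^{\rm T}Jy)G+(G^{\rm T}y)Jy,\qquad F(y)\triangleq\langle f(\cdot,y)\rangle.$$
Define the symmetric matrices $L$ and $S$ by
$$L\triangleq\langle GG^{\rm T}\rangle+\ell I,\qquad y^{\rm T}Sy\triangleq\big\langle g\,y^{\rm T}Jy-(G^{\rm T}y)\,h^{\rm T}Jy\big\rangle.$$
Finally, let
$$D(t,y)\triangleq1+\beta_2y^{\rm T}Q^{\rm T}\Sigma B,\qquad d(t)\triangleq-\beta_2a^{\rm T}\Sigma B,\tag{6}$$
so that $D(t,kh)=1-kd(t)$. We will see that $F$ governs the drift of the weights and that $D$ is the damping of the fixed-gain loop. None of these objects depends on $\alpha$.

**Lemma 1.** Under Assumptions 1 and 2, $L>0$ and $Sh=0$. For all $k$ and $y$, one has $F(kh)=L_0(k^\star-k)h$ and
$$(y-kh)^{\rm T}F(y)=L_0(k^\star-k)(h^{\rm T}y-k)-(y-kh)^{\rm T}(L-kS)(y-kh).\tag{7}$$

*Proof.* If $G^{\rm T}y=0$ on $[0,T]$, then $Qy$ is constant and orthogonal to $\bar\sigma$, so $y=0$. Thus $\int_0^TGG^{\rm T}>0$. The integrals over later periods are orthogonally similar to this one, so $L>0$.

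Since $f(t+T,H^{\rm T}y)=H^{\rm T}f(t,y)$, the map $F$ commutes with $H$ and preserves the line $\mathbb Rh$. Similarly, $H$ fixes $\langle G\bar\pi\rangle$ and commutes with $L$ and $S$. Hence $\langle G\bar\pi\rangle=\vartheta h$ and $Lh=L_0h$. Also $Sh=0$, because $h^{\rm T}Sh=0$.

The quadratic part of $f$ is orthogonal to $y$. Therefore
$$y^{\rm T}F=\vartheta h^{\rm T}y-y^{\rm T}Ly,\qquad h^{\rm T}F=\vartheta-L_0h^{\rm T}y-y^{\rm T}Sy.$$
The remaining claims follow from these two identities. ∎

## III. Symbiotic Control Below the Threshold

### A. Boundedness and Normal Form

We first need bounds that hold on both sides of the threshold.

**Theorem 1.** Under Assumption 1 and for large $\alpha$, every solution of (1) starting in $\Omega_\alpha$ exists for all $t\ge0$ and satisfies
$$|e|+|\hat\Lambda|+\varepsilon|v|+\varepsilon|W|\le C,\qquad \limsup_{t\to\infty}\frac1t\int_0^t\big(v^2+\alpha^2|e|^2\big)\le C.\tag{8}$$

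*Proof.* Following the energy function of [1], let
$$V\triangleq\beta_1\kappa(e^{\rm T}Pe)+\beta_2v^2+\lambda|W|^2.$$
Since $\lambda W^{\rm T}\sigma=z+\lambda(v+\pi)$, the terms containing $z$ cancel in $\dot V$, and
$$\dot V\le2\lambda\mu(v+\pi)+2\beta_2vu_{\rm g}.$$
For a small $\theta>0$, set
$$U\triangleq\varepsilon V+\theta\xi^{\rm T}P\xi+\theta^2\alpha|\hat\Lambda|,\qquad \mathcal N\triangleq v^2+|\xi|^2+\alpha|\hat\Lambda|.$$

Suppose that $U\le K\alpha$ on $[0,t_1]$. Constants that depend on $K$ are written $C_K$. On this interval, the first bound in (8) holds with $C_K$, and hence
$$|\Delta|+|\pi-\bar\pi|+|u_{\rm g}|\le C_K\varepsilon|E|.$$
Up to errors bounded by $C_K\varepsilon(1+v^2+|\xi|^2)$, we have almost everywhere
$$
\begin{aligned}
\varepsilon\dot V&\le-\lambda\beta_2v^2+C,\\
\tfrac{\rm d}{{\rm d}t}\xi^{\rm T}P\xi&\le-c|\xi|^2+Cv^2,\\
\alpha\tfrac{\rm d}{{\rm d}t}|\hat\Lambda|&\le C(v^2+|\xi|^2)-\gamma_2\alpha|\hat\Lambda|.
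\end{aligned}
$$
Fix $\theta$ small, independently of $K$. For $\alpha$ large in terms of $K$, it follows that
$$\dot U\le c_0(C_0-\mathcal N),\tag{9}$$
where $c_0$ and $C_0$ do not depend on $K$.

Now let $I=[t_0,t_0+T]\subset[0,t_1]$ satisfy $U(t_0+T)\ge U(t_0)$. Then $\int_I\mathcal N\le C_0T$, so (1) gives
$$\int_I|\dot W|\le C\alpha+C_K.$$
Multiply (3) by $\bar\sigma$, substitute $z=\varepsilon(\dot v-u_{\rm g})$, and integrate the term containing $\dot v$ by parts. This gives
$$\Big|\int_I\bar\sigma\bar\sigma^{\rm T}W\Big|\le C_K.$$
These two estimates and Assumption 1 imply $\sup_I|W|\le C\alpha+C_K$. At some time in $I$ we have $\mathcal N\le C_0$, and therefore $U\le C\alpha$ for large $\alpha$. By (9), $U(t_0+T)\le C_1\alpha$, with $C_1$ independent of $K$.

Choose $K>C_1$ such that $U(0)+c_0C_0T<K\alpha$ on $\Omega_\alpha$. If $U$ first reached $K\alpha$ at $t_1$, then $t_1>T$, and the preceding paragraph would apply to $[t_1-T,t_1]$. This is a contradiction. Thus $U\le K\alpha$ for all time, and averaging (9) proves the second bound. ∎

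Differentiating $z$ and using (8) now gives
$$\frac{\varepsilon\dot z}{\lambda}=-\beta_2|\sigma|^2v+\varepsilon W^{\rm T}(\sigma_t+\sigma_eA_{\rm n}e)-(1+\varepsilon W^{\rm T}\sigma_eB)z+O\big(\varepsilon(1+|z|)\big).\tag{10}$$
Introduce the coordinates
$$y\triangleq\frac{Q^{\rm T}W}{\alpha\beta_2},\qquad \zeta\triangleq v+G^{\rm T}y,\qquad \chi\triangleq E-\Psi y+B\zeta.$$
Write $\varrho\triangleq|\zeta|+|z|+|\chi|$ and $m(t)\triangleq\beta_2|\bar\sigma|^2\ge\beta_2$. By (8), $y=O(1)$. Hence
$$\tilde y(t)\triangleq y(t)-\frac1{\alpha\beta_2}\int_0^t\big(f(s,y(t))-F(y(t))\big){\rm d}s=y(t)+O(\varepsilon).$$

**Lemma 2.** In the setting of Theorem 1, suppose that $|v|+|z|+|E|\le M$ on a time interval, where $1\le M\le\alpha^{1/4}$. On that interval, with constants independent of $M$,
$$\varepsilon W=\beta_2Qy+O(\varepsilon M),\qquad \dot y=O(\varepsilon M^2),\tag{11}$$
$$\varepsilon\dot\zeta=z+O(\varepsilon),\qquad \varepsilon\dot z/\lambda=-m\zeta-D(t,y)z+O(\varepsilon M^2),\tag{12}$$
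$$\dot\chi=A_{\rm n}(\chi-B\zeta)+O(\varepsilon M^2),\tag{13}$$
$$\alpha\beta_2\dot{\tilde y}=F(\tilde y)+O(\varrho+\varrho^2+\varepsilon M^3).\tag{14}$$

*Proof.* We have $\Delta=\varepsilon\Sigma E+O(\varepsilon^2M^2)$, so (3) gives $\bar\sigma^{\rm T}W=O(M)$. This proves the first part of (11). By (1), (3), and (4),
$$
\begin{aligned}
\alpha\beta_2\dot y&=G(v+\pi+z/\lambda-\Delta^{\rm T}W)+\mu Q^{\rm T}\Delta-\ell y\\
&=G(v+\bar\pi+z/\lambda-\beta_2y^{\rm T}Q^{\rm T}\Sigma E)-\beta_2vQ^{\rm T}\Sigma E-\ell y+O(\varepsilon M^3).
\end{aligned}
$$
This proves the second part. Substituting $v=-G^{\rm T}y+O(\varrho)$ and $E=\Psi y+O(\varrho)$ turns the right side into $f(t,y)+O(\varrho+\varrho^2+\varepsilon M^3)$. Differentiating $\tilde y$ then gives (14).

The first equation in (12) follows from (1) and (11). The second follows from (10), (11), $e=O(\varepsilon M)$, and $Q^{\rm T}\dot{\bar\sigma}=-|\bar\sigma|^2G$. Finally, $\chi=\xi-(\Psi-BG^{\rm T})y$ and $\frac{\rm d}{{\rm d}t}(\Psi-BG^{\rm T})=A_{\rm n}\Psi$, so (2) gives (13). ∎

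### B. System-Theoretical Analysis

Equation (12) is a fast oscillator whose damping depends on the learned weights. We first treat the case in which this damping stays positive.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that
$$k^\star\max_td(t)<1,\qquad L-k^\star S>0.\tag{15}$$
For large $\alpha$, every solution starting in $\Omega_\alpha$ satisfies $|u|+\alpha|e|\le C$ for all $t\ge0$, and
$$\limsup_{t\to\infty}\Big(|z|+|u_{\rm f}+k^\star g|+|W/\alpha-\beta_2k^\star a|\Big)\le C/\alpha.\tag{16}$$

*Proof.* Choose a compact neighborhood $\mathcal K$ of the segment $\{kh:0\le k\le k^\star\}$ on which $D\ge c$ for all $t$. Note that $y(0)=O(\varepsilon)$ and $\varrho(0)=O(1)$. For a large constant $M$, consider the maximal initial interval on which $y\in\mathcal K$ and $|v|+|z|+|E|\le M$.

For small $\theta>0$, the form $\mathcal E_\theta\triangleq m\zeta^2+z^2/\lambda+\theta\zeta z$ is positive definite, and (12) gives
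$$\varepsilon\dot{\mathcal E}_\theta\le-c\,\mathcal E_\theta+C_M\varepsilon\sqrt{\mathcal E_\theta}.$$
Together with (13), this yields $\varrho\le C{\rm e}^{-ct}+C_M\varepsilon$, where $C$ is independent of $M$. We can therefore fix $M$ so that $|v|+|z|+|E|\le M/2$ on the interval for large $\alpha$.

In the slow time $s=t/(\alpha\beta_2)$, equation (14) reads
$${\rm d}\tilde y/{\rm d}s=F(\tilde y)+O(\varepsilon+{\rm e}^{-ct}),$$
and the integral of ${\rm e}^{-ct}$ with respect to $s$ is $O(\varepsilon)$. Identity (7) with $k=k^\star$ gives
$$|\tilde y-k^\star h|\le k^\star{\rm e}^{-cs}+C\varepsilon.$$
Hence $y$ is interior to $\mathcal K$ for $s\ge s_0$, where $s_0$ is independent of $\alpha$. For $s\le s_0$, Gronwall's inequality keeps $y$ within $O(\varepsilon)$ of the averaged solution $k^\star(1-{\rm e}^{-L_0s})h$, which lies on the segment.

The maximal interval is thus $[0,\infty)$. The claims follow from these estimates, (11), and $u=u_{\rm n}-\pi-z/\lambda$. ∎

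**Remark 1.** For $\ell=0$, the function $k^\star g$ is the orthogonal projection of $\bar\pi$ onto $g$. In the limit, the fixed-gain signal cancels this single waveform and the network cancels everything else. Condition (15) always holds for sufficiently large $\ell$.

**Remark 2.** If $\ker(I-H)=\{0\}$, then $F(0)=0$ and $y^{\rm T}F(y)=-y^{\rm T}Ly$. Under Assumption 1, the same proof gives the conclusions of Theorem 2 with $h=0$ and $k^\star=0$.

## IV. Symbiotic Control Above the Threshold

### A. System-Theoretical Analysis

We now suppose that the mean damping is negative at the equilibrium $k^\star h$ of the drift.

**Assumption 3.** There is an integer $\nu\ge1$ such that, for every $y$, the function $D(\cdot,y)$ has no zero of order greater than $\nu$.

This holds whenever $r$ and $\sigma_\delta$ are real analytic and $d$ is nonconstant. Indeed, the functions $D(\cdot,y)$ then lie in a finite-dimensional space of analytic functions. By compactness, the nonzero members of that space have zeros of bounded order on $[0,T]$, and $D(t+T,y)=D(t,Hy)$ covers all other times. If $D(\cdot,y)\equiv0$, then averaging $D(\cdot,H^jy)$ over $j$ gives $1-(h^{\rm T}y)d\equiv0$, which is excluded.

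**Theorem 3.** Let Assumptions 1–3 hold, and suppose that
$$k^\star\langle d\rangle>1,\qquad L-S/\langle d\rangle>0.\tag{17}$$
Put $q\triangleq1/(2\nu+2)$. There is $c>0$ such that, for every sufficiently large $\alpha$ and Lebesgue almost every initial condition in $\Omega_\alpha$,
$$\limsup_{t\to\infty}|z|\ge c\alpha^{q},\qquad\limsup_{t\to\infty}|u|\ge c\alpha^{q},\qquad \limsup_{t\to\infty}|e|\ge c\alpha^{q-1}.\tag{18}$$

*Proof.* Let $k_{\rm c}\triangleq1/\langle d\rangle\in(0,k^\star)$. We show that the drift must be held at or below $k_{\rm c}$ on average, and that small oscillations cannot hold it there.

*Step 1: The mean damping is almost nonnegative.* The vector field (1) is $C^1$. On the region (8), its divergence is
$$-\alpha\lambda(1+\varepsilon W^{\rm T}\sigma_eB)+O(1).$$
Let $\mathcal J_t$ be the Jacobian determinant of the flow from time $0$ to time $t$. For fixed $\alpha$, the flow maps $\Omega_\alpha$ injectively into one bounded set, so $\int_{\Omega_\alpha}\mathcal J_t$ is bounded in $t$. Hence $\sum_{j\ge1}j^{-2}\mathcal J_j<\infty$ almost everywhere. By Liouville's formula, $\log\mathcal J_t$ is the time integral of the divergence. Almost every trajectory therefore satisfies
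$$\liminf_{t\to\infty}\frac1t\int_0^t(1+\varepsilon W^{\rm T}\sigma_eB)\ge-C\varepsilon.\tag{19}$$
Fix such a trajectory.

*Step 2: Reduction to one peak bound.* Let $Z\triangleq\limsup|z|$, which is finite by (8). From (10),
$$\varepsilon\dot z=-\lambda\beta_2|\sigma|^2v+O(1+|z|),\qquad 1\le|\sigma|\le C.$$
On a late interval $[t,t+\varepsilon]$, the signal $v$ changes by $O(1+Z)$. Integrating over this interval gives $|v(t)|\le C(1+Z)$. By (2), at all late times,
$$|v|+|z|+|E|+\varepsilon|\dot z|\le C(1+Z).$$

If $Z\ge1$, there are thus arbitrarily late intervals of length $c\varepsilon$ on which $|z|\ge Z/2$. Integrating $\dot e=A_{\rm n}e-Bz$ over them gives $\limsup|e|\ge c\varepsilon(Z-C)$. Also, $u=u_{\rm n}-\pi-z/\lambda$ gives $\limsup|u|\ge Z/\lambda-C$.

It is therefore enough to rule out
$$|v|+|z|+|E|\le M\triangleq\eta\alpha^q\quad\text{for all large }t,\tag{20}$$
for some fixed small $\eta\in(0,1)$. Assume (20). The constants below do not depend on $\eta$. Since $q\le1/4$, we may take $\alpha$ so large that $M\ge1$ and $\varepsilon M^3\le\eta^2$. Lemma 2 then applies.

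*Step 3: Low peaks carry little energy.* On a late period $I=[jT,(j+1)T]$, put $D_j(t)\triangleq D(t,y(jT))$. By (11) and (12), the energy $\mathcal E\triangleq m\zeta^2+z^2/\lambda=O(M^2)$ satisfies
$$\varepsilon\dot{\mathcal E}=-2D_jz^2+O\big(\varepsilon M^2(1+z^2)\big).\tag{21}$$

After translation to $[0,T]$, the functions $D_j$ belong to the compact family $\{D(\cdot,y):|y|\le C\}$. By Assumption 3, $I$ splits into a bounded number of intervals, on each of which $|D_j^{(i)}|\ge c$ for some $0\le i\le\nu$. Rolle's theorem bounds the number of zeros of $D_j$.

We also use the following sublevel estimate [11]: if $i\ge1$ and $|\varphi^{(i)}|\ge1$ on an interval, then the subset where $|\varphi|\le b$ has measure at most $C_ib^{1/i}$. It gives
$${\rm meas}\{t\in I:|D_j|\le b\}\le Cb^{1/\nu}\qquad\text{for small }b.$$

Integrate (21) over each interval on which $D_j$ has constant sign. Summing gives
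$$\int_I|D_j|z^2\le C\varepsilon M^2\Big(1+\int_Iz^2\Big).$$
Take $b=\varepsilon^{\nu/(\nu+1)}$, so that $M^2b^{1/\nu}=\varepsilon M^2/b=\eta^2$. Splitting $I$ according to whether $|D_j|\le b$ yields
$$\int_Iz^2\le C\eta^2\Big(1+\int_Iz^2\Big).$$
For small $\eta$, this means $\int_Iz^2\le C\eta^2$. Next, (12) gives
$$\varepsilon\tfrac{\rm d}{{\rm d}t}(\zeta z)=z^2-\lambda m\zeta^2-\lambda D\zeta z+O(\varepsilon M^3).$$
Integration and Young's inequality give $\int_I\zeta^2\le C\eta^2$. Then (13) gives $\limsup|\chi|\le C\eta$. Hence the norm of the remainder in (14) has long-run average $O(\eta)$.

*Step 4: The drift cannot be balanced.* Let $[\cdot]$ denote the limit of time averages along a sequence of horizons for which the finitely many averages below converge. By (19) and (11), $[D(t,y)]\ge-C\eta$.

The mean of $\beta_2Q^{\rm T}\Sigma B$ is fixed by $H$, so it equals $-\langle d\rangle h$. The deviation from this mean has a bounded primitive. Integration by parts with $\dot y=O(\varepsilon M^2)$ gives
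$$[D(t,y)]=1-\langle d\rangle[h^{\rm T}y]+O(\eta).$$
Consequently,
$$[h^{\rm T}\tilde y]\le k_{\rm c}+C\eta.\tag{22}$$

The derivatives of the bounded functions $\tilde y$ and $|\tilde y-k_{\rm c}h|^2$ have zero average. By (14) and Step 3,
$$[F(\tilde y)]=O(\eta),\qquad [(\tilde y-k_{\rm c}h)^{\rm T}F(\tilde y)]=O(\eta).\tag{23}$$
Apply (7) with $k=k_{\rm c}$ to the second relation. Since $L-k_{\rm c}S>0$ and $k^\star>k_{\rm c}$, inequality (22) gives
$$[\,|\tilde y-k_{\rm c}h|^2\,]\le C\eta.$$
As $F$ is Lipschitz on bounded sets, the first relation in (23) implies $|F(k_{\rm c}h)|\le C\sqrt\eta$. But $|F(k_{\rm c}h)|=L_0(k^\star-k_{\rm c})>0$ by Lemma 1. This is a contradiction for small $\eta$. ∎

**Remark 3.** By Proposition 1, learning worsens both the peak control and the peak error by a factor of at least $c\alpha^q$. By Theorem 1, the root-mean-square error remains $O(1/\alpha)$.

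**Remark 4.** The proof of [1, Theorem 1] argues that $z\to0$ as $\alpha\to\infty$. Under the present leakage scaling, (18) shows that this need not hold uniformly in time. Theorem 3 does not cover a fixed $\beta_3>0$ as $\alpha\to\infty$, and it does not assert that the peak error stays away from zero. Its exceptional null set may contain the exact initialization $e(0)=0$, $v(0)=0$.

### B. Gaussian Networks of Arbitrary Even Size

The next result shows that enlarging the network does not exclude (17).

**Theorem 4.** Let $(x_{\rm n},\bar u)$ be a real analytic $T$-periodic solution of $\dot x=Ax+Bu$. Suppose that $x_{\rm n}$ is injective on $[0,T)$ outside a finite set, and that $1$, $\bar u$, and $\delta(x_{\rm n})$ are linearly independent. Let $A-BK_0$ be Hurwitz, let $P_0$ solve $(A-BK_0)^{\rm T}P_0+P_0(A-BK_0)=-I$, and take
$$K_1=K_0+\varkappa B^{\rm T}P_0,\qquad r=(\bar u+K_1x_{\rm n})/K_2.$$
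Let $\sigma_\delta$ consist of the bias and an even number $s_{\rm f}\ge2$ of Gaussians $\exp(-w_i|x-x_{{\rm c}i}|^2)$ with given $w_i>0$. For almost every choice of centers, one of the uncertainties $\delta$ and $-\delta$ has the following property: for each $\ell\ge0$, all hypotheses of Theorem 3 hold when $\varkappa$ is sufficiently large.

*Proof. Step 1: A property of Gaussians.* Let $\phi(t)=\exp(-w|x_{\rm n}(t)-x_{\rm c}|^2)$ and $\tau\triangleq\|\phi\|_{C^1}$. We claim that, for each continuous $T$-periodic $p\not\equiv0$, there is a sequence of centers along which
$$\tau\to0,\qquad |\langle p\phi\rangle|/\tau^2\to\infty.\tag{24}$$
Indeed, $\tau\le\exp(-w|x_{\rm c}|^2+C|x_{\rm c}|+C)$, while
$$\langle p\phi\rangle={\rm e}^{-w|x_{\rm c}|^2}\Phi(x_{\rm c}),\qquad \Phi(x_{\rm c})\triangleq\big\langle p\,{\rm e}^{-w|x_{\rm n}|^2+2wx_{\rm c}^{\rm T}x_{\rm n}}\big\rangle.$$
By injectivity, $\Phi$ is the Laplace transform of a nonzero compactly supported measure, so $\Phi\not\equiv0$. Suppose that $\Phi\to0$ at infinity. On each line through the origin, it would extend to an entire function of exponential type that is bounded on the real and imaginary axes. The Phragmén–Lindelöf principle, applied in each quadrant, would make this function bounded, and hence zero. Thus $\Phi\not\to0$, which proves (24).

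*Step 2: Adding one neuron.* Call a regressor *regular* if its entries and $\delta(x_{\rm n})$ are linearly independent and $\dim\ker(I-H)\le1$. The regressor $[1,\bar u]^{\rm T}$ is regular. Adjoin $\phi$ to a regular $\bar\sigma\in\mathbb R^N$. The order of the entries is immaterial. Applying (24) to a nonzero $p$ orthogonal to $\bar\sigma$ and $\delta(x_{\rm n})$ shows that linear independence is preserved for some center.

A unit vector fixed by the new matrix $H^+$ corresponds to a periodic unit vector function $(b,b_0)$ satisfying
$$\dot b=g^+\bar\sigma,\qquad \dot b_0=g^+\phi,\qquad b^{\rm T}\bar\sigma=-b_0\phi,\qquad g^+=-\frac{b^{\rm T}\dot{\bar\sigma}+b_0\dot\phi}{|\bar\sigma|^2+\phi^2}.$$
For small $\tau$, both $\dot b_0$ and $\frac{\rm d}{{\rm d}t}Q^{\rm T}b$ are $O(\tau)$. Periodicity gives $(I-H^{\rm T})Q(0)^{\rm T}b(0)=O(\tau)$.

If $N$ is even, it follows that $b=ka+O(\tau)$ and $g^+=kg+O(\tau)$, where $k^2+b_0(0)^2=1+O(\tau)$. Averaging $\dot b_0=g^+\phi$ and $\frac{\rm d}{{\rm d}t}a^{\rm T}b=-b_0g\phi$ gives
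$$(|k|+|b_0(0)|)\,|\langle g\phi\rangle|=O(\tau^2).$$
This contradicts (24) with $p=g$. Hence $\ker(I-H^+)=\{0\}$ for some center.

If $N$ is odd, then $b=O(\tau)$ and $b_0=\pm1+O(\tau)$. The new kernel is then one-dimensional, since a larger one would contain a unit element with $b_0(0)=0$. Given a smooth periodic scalar $\varphi$ and a constant vector $\iota$, invertibility of $I-H$ lets us solve
$$\dot Y=G\varphi+Q^{\rm T}\iota,\qquad Y(T)=H^{\rm T}Y(0).$$
Then $X\triangleq QY+\varphi\bar\sigma/|\bar\sigma|^2$ is periodic, with $X^{\rm T}\bar\sigma=\varphi$ and $\dot X=\iota+p\bar\sigma$ for a periodic scalar $p$. Averaging $\frac{\rm d}{{\rm d}t}X^{\rm T}b$ gives
$$\langle g^+\varphi\rangle+\iota^{\rm T}\langle b\rangle=\langle b_0p\phi\rangle=\pm\langle p\phi\rangle+O(\tau^2).$$

Let $\iota_u$ be the coordinate vector of the entry $\bar u$. For $(\varphi,\iota)=(\delta(x_{\rm n}),0)$, linear independence forces $p\not\equiv0$. For $(\varphi,\iota)=(0,\iota_u)$, periodicity of $X$ does so. By (24), each of $\langle g^+\delta(x_{\rm n})\rangle$ and $\iota_u^{\rm T}\langle b\rangle$ is nonzero for some center.

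*Step 3: Almost every center.* Because of the unity bias, Gram–Schmidt provides a choice of $Q(0)$ that is analytic in the centers. Each property obtained in Step 2 is then the nonvanishing of a real analytic function of the new center. For the enlarged regressor, these functions are a Gram determinant and, according to its size, either $\det(I-H)$ or the two vectors
$${\rm adj}(I-H)\int_0^TG\,\delta(x_{\rm n}),\qquad {\rm adj}(I-H)\int_0^TQ^{\rm T}\iota_u.$$
Here the adjugate is a nonzero multiple of $hh^{\rm T}$ when the kernel is one-dimensional, and it is zero when the kernel is larger.

A nonzero analytic function vanishes only on a null set. By induction and Fubini's theorem, almost every network in the statement satisfies Assumptions 1 and 2, with $\langle g\,\delta(x_{\rm n})\rangle\neq0$ and $\langle a_N\rangle\ne0$, where $a_N\triangleq\iota_u^{\rm T}a$. Choose the sign of $h$ so that $\langle a_N\rangle>0$. Since $\vartheta=\langle g\,\delta(x_{\rm n})\rangle$, we can then choose the sign of $\delta$ so that $k^\star>0$.

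*Step 4: A stiff nominal gain.* The quantities $Q$, $G$, $a$, $L$, and $k^\star$ do not depend on $\varkappa$. The last row of $\Sigma$ is $-K_1$, so, as $\varkappa\to\infty$,
$$d=\varkappa\beta_2(B^{\rm T}P_0B)\,a_N+O(1).$$
Thus $\langle d\rangle\to\infty$. Since $\dot a_N=g\bar u\not\equiv0$ by analyticity, $d$ is nonconstant for large $\varkappa$, and Assumption 3 holds.

The matrix $A_{\rm n}$ is Hurwitz for $\varkappa\ge0$, with Lyapunov matrix $P_0$. For constant $y$, put $\psi=\Psi y$. Averaging the derivative of $\psi^{\rm T}P_0\psi$ and applying Young's inequality gives
$$\langle|\psi|^2\rangle+\varkappa\langle(B^{\rm T}P_0\psi)^2\rangle\le\varkappa^{-1}\langle(\dot G^{\rm T}y)^2\rangle.$$
Hence $\Sigma\Psi$ is bounded in mean square, and $S$ is bounded, as $\varkappa\to\infty$. Both inequalities in (17) follow. ∎

**Remark 5.** The uncertainty in Theorem 4 may be arbitrarily small. The parameter $\varkappa$ is chosen after the uncertainty and the network, and $\alpha$ is chosen last. For odd $s_{\rm f}$, Steps 2 and 3 show that almost every network falls under Remark 2 and has control bounded uniformly in large $\alpha$.

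## V. Illustrative Example

Consider the plant of [1, Section V-B]. It is a double integrator with $K_1=[0.16,\ 0.57]$, $\lambda=0.8$, and
$$\delta=0.4x_1+0.4x_2+1.6x_1x_2+0.2x_1^3+0.2x_2^2.$$
Keep $\beta_2=1$, but take $\ell=0$ and the smallest regressor, $\sigma=[1,u_{\rm n}]^{\rm T}$. Choose the sinusoidal reference for which $x_{\rm n}=[\sin\omega t,\ \omega\cos\omega t]^{\rm T}$ and $\bar u=-\omega^2\sin\omega t$.

Assumptions 1 and 2 hold, and $S=0$ because $N-1=1$. With $\psi\triangleq(1+\bar u^2)^{-1/2}$, equations (4) and (6) give
$$a=\psi\,[-\bar u,\ 1]^{\rm T},\qquad g=\omega^3\psi^3\cos\omega t,\qquad d=0.57\,\psi.$$
The critical points of $d$ are nondegenerate, so Assumption 3 holds with $\nu=2$. By symmetry, only the term $0.4x_2$ contributes to $\vartheta$, and
$$k^\star=\frac{0.4}{\omega^2}\,\frac{\langle\psi^3\cos^2\omega t\rangle}{\langle\psi^6\cos^2\omega t\rangle}.$$
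Since $(1+\omega^4)^{-1/2}\le\psi\le1$, we obtain
$$\frac{0.228}{\omega^2(1+\omega^4)^{1/2}}\le k^\star\langle d\rangle\le k^\star\max_td\le\frac{0.228\,(1+\omega^4)^{3/2}}{\omega^2}.$$

For $0.5\le\omega\le1$, the right side is less than one. Theorem 2 gives a control bounded uniformly in large $\alpha$ and an error of $O(1/\alpha)$.

For $0<\omega\le0.47$, the left side exceeds one. For large $\alpha$ and almost every admissible initial condition, Theorem 3 gives recurrent control peaks of at least $c\alpha^{1/6}$ and error peaks of at least $c\alpha^{-5/6}$.

It is thus the slower reference that causes the bursts. For each of these frequencies, the inequalities are strict, so the conclusion persists for small $\ell>0$.

## VI. Conclusion

For single-input symbiotic control on a periodic, persistently exciting trajectory, weak leakage preserves boundedness but can let the network cancel the damping of the fixed-gain loop. Under Assumptions 1 and 2 and condition (15), the two signals reach an explicit division of the uncertainty. Under Assumptions 1–3 and condition (17), almost every admissible trajectory has peaks that exceed those of fixed-gain control alone by at least a power of $\alpha$. The regime between (15) and (17), and the sharpness of the exponent $q$, remain open.
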